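# Online Abstraction Selection at the Oracle Rate in MDPs with Exogenous Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent that is given an exact state abstraction with $N$ states can achieve regret of order $\sqrt{NT}$ in $T$ episodes. When the abstraction must be selected online, general-purpose methods guarantee only $N\sqrt T$. We remove this gap for episodic MDPs in which the candidates differ in how they aggregate *exogenous* features. The agent cannot influence these features, but they may affect rewards and controlled dynamics in any way. Our algorithm matches the regret bound of the best candidate, up to its description length and a factor polynomial in the horizon, the numbers of actions and controllable states, and $\log T$. The candidates may be approximate, non-nested and infinitely many, and no mixing, coverage or separation condition is used. Two lower bounds mark the limits of the result. If a candidate may drop a single controllable bit, the exponent of $N$ in $N\sqrt T$ cannot be improved. If the features may depend on the controllable state, the oracle rate fails even in two-step problems with excellent coverage.

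## 1. Introduction

This paper studies a reinforcement learning (RL) agent that must decide how much of its state to model while it is still collecting data. Jiang et al. (2015) treated the batch version of this problem. They showed that hypothesis tests between nested abstractions give a loss bound involving only the best candidate. They observed that the available online guarantee lacked this property, and they left non-nested candidates, such as subsets of features, to future work.

Online selection is harder because the abstraction also determines how much to explore. An agent that explores enough to learn a fine abstraction loses too much when a coarse one is adequate. An agent that explores less may never notice that the coarse one is wrong. General-purpose methods resolve the conflict by paying $N\sqrt T$ in place of $\sqrt{NT}$, where $N$ is the size of the right abstraction (Agarwal et al., 2017; Pacchiano et al., 2020). That guarantee is vacuous once $N\ge\sqrt T$, although learning is possible until $N$ is of order $T$. For general model classes the loss is unavoidable, even in contextual bandits (Marinov & Zimmert, 2021).

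We consider domains whose state has a small controllable part and a very large exogenous part. An inventory level accompanied by prices, weather and calendar variables is a typical example. An expert proposes ways of summarizing the exogenous part. The features may change the controlled dynamics in unknown ways, so reaching a controllable state can require a long sequence of feature-dependent actions.

Our main result (Theorem 2) is a single algorithm whose regret is at most

$$\inf_{h}\Big\{T\cdot\mathrm{Appr}(h)+L_h\sqrt{N_hT}\Big\},$$

up to a factor that does not depend on the candidates or the exogenous state space. Here $N_h$ is the size of candidate $h$, $\mathrm{Appr}(h)$ is its unknown approximation error, and $L_h$ is its description length, for instance the logarithm of the number of candidates. There is no burn-in term involving the other candidates. Theorems 3 and 4 show that neither of our two structural assumptions can be dropped. The result is statistical: the algorithm is not computationally efficient.

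The starting point is that a model can be refuted with far less data than is needed to replace it. Foster et al. (2019) brought this idea to model selection in contextual bandits. In an MDP, the agent must also use the suspect model to reach the places where that model is to be tested. We show how to test the model and the exploration it induces together, at a cost polynomial in the horizon.

Section 2 sets up the problem, and Section 3 analyzes a learner with a fixed exploration rate. Section 4 gives the algorithm, its guarantee and the lower bounds. Section 5 discusses earlier work, and Section 6 concludes.

## 2. Preliminaries

### 2.1. MDPs with Exogenous Features

We consider episodic MDPs with horizon $H$ and $A\ge2$ actions. A state is a fully observed pair $s=(x,z)$, where $x$ takes $X$ values and $z$ lies in a countable set. The initial $x_1$ is fixed, and $z_1$ is drawn afresh from a fixed law in each episode. Rewards lie in $[0,1]$. All laws are unknown and may depend on the step $t$.

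**Assumption 1.** Given $(s_t,a_t)$, the variables $r_t$, $x_{t+1}$ and $z_{t+1}$ are independent, and the law of $z_{t+1}$ depends only on $t$ and $z_t$.

Since $z_t$ may record its own history, the exogenous process is otherwise arbitrary. We write $\zeta=(z_1,\dots,z_H)$ for its path, $V(\pi)$ for the expected return of policy $\pi$, and $V^*$ for the optimal value.

For distributions $p,q$, let $\mathrm{TV}=\frac12\|p-q\|_1$ and $\mathrm{Hel}^2=\sum(\sqrt p-\sqrt q)^2$. Recall that $\mathrm{TV}\le\mathrm{Hel}$, that $\mathrm{Hel}^2\le\min\{\mathrm{KL},2\mathrm{TV}\}$, and that $\mathrm{Hel}^2$ is subadditive over products.

### 2.2. Abstractions

An abstraction $h$ maps states to a finite set of $N_h$ *cells*. The candidate set $\mathcal H$ is countable and comes with description lengths $L_h\ge1$ satisfying $\sum_he^{-L_h}\le1$. For a finite set one can take $L_h=1+\log|\mathcal H|$.

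**Assumption 2.** Every candidate keeps the controllable state: $h(x,z)=h(x',z')$ implies $x=x'$.

**Definition 1.** $\mathrm{Appr}(h)$ is the supremum, over steps, actions and pairs of states in a common cell, of the largest of:

1. the difference between their mean rewards;
2. the $L_1$ distance between their laws of $h(s_{t+1})$;
3. the Hellinger distance between their laws of $x_{t+1}$.

The first two are pairwise forms of the usual reward and transition errors of an approximate homomorphism. We call $h$ *exact* if both vanish. Under Assumption 2 the third is at most the square root of the second, so $h$ is exact if and only if $\mathrm{Appr}(h)=0$.

### 2.3. Problem Statement

The regret $\mathrm{Reg}(T)$ is $TV^*$ minus the expected total reward of the first $T$ episodes. Define

$$\mathrm{Estm}(h,n)=L_h\sqrt{N_h/n},\qquad \rho_h(n)=\mathrm{Appr}(h)+\mathrm{Estm}(h,n).$$

We write $\lesssim$ for inequality up to a factor $C(XAH\log 2T)^c$, where $C$ and $c$ are absolute constants. In statements about $n$ episodes, $n$ replaces $T$.

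Our goal is $\mathrm{Reg}(T)\lesssim T\rho_h(T)$ for every $h\in\mathcal H$ at once. We call this the *oracle rate*. Even an agent that is given an exact $h$ with $N_h\le T$ can be forced to incur regret $\Omega(\sqrt{N_hT})$, because the model contains $N_h$ parallel two-armed bandits.

## 3. Bounding the Regret of a Single Exploration Rate

We first describe a learner that uses all candidates and has one parameter, an exploration rate $\eta\in(0,1]$. This reduces the selection problem to the choice of $\eta$.

**Outcomes.** The agent replaces each reward $r$ by a random bit of mean $(1+2r)/4$. This halves all differences between policy values, so in the upper bounds we let "reward" mean this bit.

A *triple* is $j=(t,x,a)$, and there are $I=XAH$ triples. The *outcome* of a visit to $j$ is the pair (reward, next controllable state), which takes $2X$ values. Its true law is $f_j(\cdot\mid z_t)$. A *model* $m$ is any collection of laws $m_j(\cdot\mid z_t)$.

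Given a model and an observed path $\zeta$, the agent can simulate any policy along that path. Let $d^\pi_m(j\mid\zeta)$ be the resulting probability of visiting $j$, and $V_m(\pi\mid\zeta)$ the expected return. Both extend linearly to distributions over policies. By Assumption 1, $V(\pi)=\mathbb E_\zeta V_f(\pi\mid\zeta)$.

**Model.** Each triple has its own predictor. Candidate $h$ predicts by the add-one rule, applied to the earlier outcomes of that triple in the current cell. These predictions are combined by Bayes' rule, with prior proportional to $e^{-L_h}$.

**Policy.** Let $\Pi_h$ be the set of deterministic policies that depend only on $(t,h(s_t))$. For each $h$ we run exponential weights over $\Pi_h$, with uniform prior and learning rate $\sqrt{\log|\Pi_h|/n}$. A second instance combines these, with prior proportional to $e^{-L_h}$ and learning rate $n^{-1/2}$. The payoffs below lie in $[0,3H^2]$ and are rescaled to $[0,1]$.

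> **Algorithm 1** Learn$(n,\eta)$
>
> For $k=1,\dots,n$:
> 1. Let $m_k$ be the current model and $p_k$ the current distribution over policies.
> 2. Play a policy drawn from $p_k$, observe the path $\zeta_k$, and update the predictors.
> 3. Update the weights with the payoffs $F_k(\cdot\mid\zeta_k)$, where
>
> $$F_k(\pi\mid\zeta)=V_{m_k}(\pi\mid\zeta)+2H\sum_j d^\pi_{m_k}(j\mid\zeta)\,\frac{\eta}{d^{p_k}_{m_k}(j\mid\zeta)+\eta}.$$

Let $\mathrm{Gap}=V^*-\frac1n\sum_kV(p_k)$.

**Theorem 1** (Bound for a single exploration rate). *For all $n\ge2$, $\eta\in(0,1]$ and $h\in\mathcal H$,*

$$\mathbb E[\mathrm{Gap}]\lesssim\eta+\rho_h(n)+\rho_h(n)^2/\eta .$$

The choice $\eta\approx\rho_h(n)$ gives the oracle rate, but it requires knowing the best $h$ and its error. The choice $\eta=n^{-1/2}$ needs no such knowledge, but gives regret linear in $N_h$.

To prove the theorem we introduce *replay episodes*. After Learn has finished, a replay episode draws $k$ uniformly from $\{1,\dots,n\}$ and plays a policy drawn from $p_k$. Its *context* is $\omega=(k,\zeta,\xi)$, where $\xi$ is an independent uniform variable on $[0,1]$ used to break ties. Conditionally on the run of Learn, replay episodes are i.i.d. with mean return $V^*-\mathrm{Gap}$.

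As functions of $\omega$, we abbreviate

$$d_j=d^{p_k}_{m_k}(j\mid\zeta),\quad d_j^*=d^{p_k}_f(j\mid\zeta),\quad m_j=(m_k)_j(\cdot\mid z_t),\quad f_j=f_j(\cdot\mid z_t).$$

The agent can compute $d_j$ and $m_j$ whether or not it visited $j$. For a slack $b\ge0$, define

$$\kappa=\mathbb E_\omega\sum_jd_j^*\,\mathrm{KL}(f_j\|m_j),\qquad
\mathrm{Err}(b)=\mathbb E_\omega\sum_{j:\,d_j>\eta}\min\Big\{1,\frac{d_j}{\eta}\big(\mathrm{TV}(f_j,m_j)-b\big)_+^2\Big\}.$$

By the chain rule, $\kappa$ is the KL divergence from the true law of a replay episode to its *predicted law*, in which outcomes are drawn from $m_k$. Both $\kappa$ and $\mathrm{Err}(b)$ are functions of the run of Learn.

**Lemma 1.** *For every $h$, $\mathbb E\kappa\lesssim\rho_h(n)^2$. Moreover, $\mathrm{Err}(0)\le3H\kappa/\eta$.*

**Lemma 2.** *For every $h$ there is a random variable $W\ge0$ with $\mathbb EW\lesssim\rho_h(n)$ such that, for all $b\ge0$,*

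$$\mathrm{Gap}\le W+4HI\eta+2H^2b+2H\,\mathrm{Err}(b).$$

Both lemmas are proved in Appendix A. Taking $b=0$ gives Theorem 1.

## 4. Proposed Algorithm and Theoretical Analysis

The algorithm looks for the smallest exploration rate at which the learned models survive a family of hypothesis tests. We first define one test.

**Definition 2** (Test). The inputs are disjoint sets of contexts $G_1,\dots,G_N$, a prediction $q(\omega)\in[0,1]$ for a binary observation $Y$, a weight $w>0$, and three independent batches of $\ell$ i.i.d. samples $(\omega,Y)$. Set

$$B=1+\ell\eta^2,\qquad\tau=\max\{B,\sqrt{BN}\},\qquad\lambda=B/\tau .$$

Let $U_g$ and $U'_g$ be the sums of $Y-q(\omega)$ over the samples in $G_g$ from the first and second batch, respectively. Let $C_g$ be the sum of $Y$ over the samples in $G_g$ from the third batch. The test rejects if

$$\Psi=\sum_{g=1}^N\frac{U_gU'_g}{\ell w+\lambda+C_g}>200\,\tau .$$

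**Definition 3** (Audit). The audit uses $2n$ replay episodes. Let $\nu_h=\lceil8L_h+32\log(nXAH)\rceil$. Candidate $h$ is *audited* if $\nu_h\le n/3$ and $N_h\le n$. The following steps are performed for each audited $h$, triple $j=(t,x,a)$, outcome $o$, level $\delta\in\{1,\frac12,\frac14,\dots\}$ with $\delta>\eta$, and rank $i\in\{\nu_h,2\nu_h,4\nu_h,\dots\}$ with $i\le n$.

1. For each cell $c$, let $\Omega_c=\{\omega:h(x,z_t)=c,\ \delta/2<d_j\le\delta\}$. Order this set by increasing $m_j(o)$, breaking ties with $\xi$.
2. Among the first $n$ replay contexts, find the $i$-th smallest that lies in $\Omega_c$. Let $G_{c,i}$ be the initial segment of $\Omega_c$ ending there. If fewer than $i$ of these contexts lie in $\Omega_c$, let $G_{c,i}=\emptyset$.
3. With the sets $(G_{c,i})_c$ and $w=2\delta i/n$, perform two tests. The *visit test* has $Y=\mathbf 1\{j\text{ is visited}\}$ and $q=d_j$. The *outcome test* has $Y=\mathbf 1\{j\text{ is visited with outcome }o\}$ and $q=d_jm_j(o)$.

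Each test is run $\nu_h$ times on disjoint parts of the last $n$ episodes, with $\ell=\lfloor n/(3\nu_h)\rfloor$, and is decided by majority. The audit rejects if any majority rejects.

All tests share the same $2n$ episodes, so adding candidates does not add exploration.

> **Algorithm 2** Trial$(n,\eta,v)$
>
> 1. Run Learn$(n,\eta)$ from scratch, then play $2n$ replay episodes.
> 2. Throughout, keep the running sum of $v$ minus the return of each episode. If it ever exceeds $13HI\eta n$, stop and **fail**.
> 3. If the audit rejects, **fail**. Otherwise **output** the mean return $v'$ of the last $n$ episodes.

> **Algorithm 3** SelectOnline
>
> Set $v=0$. For epochs $n=2,4,8,\dots$:
> 1. Run Trial$(n,\eta,v)$ for $\eta=n^{-1/2},2n^{-1/2},4n^{-1/2},\dots$ while $\eta\le1$, stopping at the first success.
> 2. Replace $v$ by the output of the successful trial, or by $0$ if all trials failed.

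### 4.1. Intuition of the Algorithm

Suppose the right abstraction has $N$ cells, but the agent explores at a rate $\eta$ suited to a much coarser one. By Lemmas 1 and 2, a squared model error $\kappa$ costs about $\kappa/\eta$ per episode. Learning the fine model reduces $\kappa$ only to $N/n$, which at $\eta=n^{-1/2}$ gives total regret $N\sqrt n$.

Testing does better. The products $U_gU'_g$ pick up repeated visits to a cell whose residuals agree in sign. The test tolerates squared error $\eta^2$ and detects squared error of about $\eta\sqrt{N/n}$. An undetected error therefore costs about

$$\frac{\eta\sqrt{N/n}}{\eta}=\sqrt{N/n}$$

per episode. This is the oracle rate, however small $\eta$ is.

Two further difficulties shape the audit. First, the test needs to know how often $j$ is visited in each cell, and most cells may receive no visit at all. The prediction $d_j$ comes from the very model under suspicion. Deducing its accuracy from tests at earlier steps would lose a constant factor per step, and hence a factor exponential in $H$. The visit test checks $d_j$ directly. Since the true outcome law is nearly constant on a good cell, it does not matter *which* contexts in the cell produced the visits.

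Second, the model need not be constant on the cells of $h$, so its errors can cancel within a cell. Sorting by $m_j(o)$ moves the largest underestimates to the front, where initial segments expose them.

Finally, the benchmark $v$ limits the damage from a trial whose rate is too small. Such a trial is stopped as soon as it falls noticeably behind the value reached in the previous epoch.

### 4.2. Theoretical Analysis

**Theorem 2** (Oracle rate). *Under Assumptions 1 and 2, Algorithm 3 satisfies, for every $T\ge1$,*

$$\mathrm{Reg}(T)\le C\,(XAH\log2T)^c\,\inf_{h\in\mathcal H}\Big\{T\cdot\mathrm{Appr}(h)+L_h\sqrt{N_hT}\Big\},$$

*where $C$ and $c$ are absolute constants.*

**Corollary 1** (Feature selection). *Let $z\in\{0,1\}^d$. Let $\mathcal H$ contain $h_K(x,z)=(x,z_K)$ for every $K\subseteq\{1,\dots,d\}$, with description length $1+|K|\log2d$. Then, simultaneously for all $K$,*

$$\mathrm{Reg}(T)\lesssim T\cdot\mathrm{Appr}(h_K)+(1+|K|\log2d)\sqrt{2^{|K|}T}.$$

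These lengths are admissible because $e^{-1}(1+\frac1{2d})^d\le1$.

The proof of Theorem 2 uses three lemmas, which are proved in Appendix B. Throughout, $n\ge2$ and $n^{-1/2}\le\eta\le1$.

**Lemma 3** (Test). *In Definition 2, let $y_g=\mathbb E[Y\mathbf 1_{G_g}]$ and $q_g=\mathbb E[q\mathbf 1_{G_g}]$, and suppose $q_g\le w$ for all $g$.*

*(a) If $\sum_g(\sqrt{y_g}-\sqrt{q_g})^2\le\eta^2$, the test accepts with probability at least $3/4$.*

*(b) If $\sum_g\min\{w,(y_g-q_g)^2/w\}>2^{23}\tau/\ell$, the test rejects with probability at least $3/4$.*

**Lemma 4** (Audit). *Condition on the run of Learn. Outside an event of probability $O(1/n)$, the following hold.*

*(a) If $\kappa\le\eta^2$, the audit accepts.*

*(b) If the audit accepts, then $\mathrm{Err}(4X\,\mathrm{Appr}(h))\lesssim\eta+\mathrm{Estm}(h,n)$ for every audited $h$.*

**Lemma 5** (Trial). *Fix $h\in\mathcal H$ and $v\in[0,H]$, and write $\rho=\rho_h(n)$.*

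*(a) The sum of $V^*$ minus the return, over the episodes of the trial, is at most $3n(V^*-v)_++13HI\eta n+H$.*

*(b) $\Pr(\text{fail})\lesssim\big(\rho+(v-V^*)_+\big)/\eta$.*

*(c) $\mathbb E[(V^*-v')_+\mathbf 1_{\text{success}}]\lesssim\eta+\rho$, and $\mathbb E[(v'-V^*)_+\mathbf 1_{\text{success}}]\le H/\sqrt n$.*

*Proof of Theorem 2.* Fix $h$, and write $\rho(n)=\rho_h(n)\ge n^{-1/2}$. Let $v_n$ be the benchmark at the end of epoch $n$, with $v_1=0$. An epoch has $O(\log n)$ trials, so the second bound in Lemma 5(c) gives

$$\mathbb E(v_n-V^*)_+\lesssim n^{-1/2},\tag{1}$$

whatever happened in earlier epochs.

Let $P_\eta$ be the probability that epoch $n$ runs the trial with rate $\eta$. Every trial but the first is run only after the trial with rate $\eta/2$ has failed. Lemma 5(b), with Equation (1) for the previous epoch, therefore gives

$$\eta P_\eta\lesssim\rho(n).\tag{2}$$

For the first trial this holds because $\eta=n^{-1/2}\le\rho(n)$. The last rate exceeds $1/2$, so the same argument shows that all trials fail with probability $\lesssim\rho(n)$. By the first bound in Lemma 5(c),

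$$\mathbb E(V^*-v_n)_+\lesssim\sum_\eta P_\eta\big(\eta+\rho(n)\big)+H\Pr(\text{all fail})\lesssim\rho(n).\tag{3}$$

Equation (3) was derived without using its own earlier instances, so the hidden factors do not compound across epochs. It also holds trivially for $v_1$.

By Lemma 5(a) and Equations (2) and (3), the expected regret of epoch $n$ is $\lesssim n\rho(n/2)+n\rho(n)\lesssim n\rho(n)$.

Every epoch lasts at least $3n$ episodes. Indeed, a successful trial has that length, and a trial with $\eta>1/2$ is never stopped early. The first $T$ episodes thus lie in epochs with $n\le2T$. Each episode has nonnegative conditional expected regret, so completing these epochs can only increase the expected regret. Summing over them gives

$$\mathrm{Reg}(T)\lesssim\sum_{n=2,4,8,\dots;\ n\le2T}n\rho(n)\lesssim T\cdot\mathrm{Appr}(h)+L_h\sqrt{N_hT}.\qquad\square$$

### 4.3. Necessity of the Assumptions

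We now drop each assumption while keeping the other. The proofs are in Appendix C.

**Theorem 3** (Dropping one controllable bit). *For every $N\ge2$ there are two families $\mathcal M_0,\mathcal M_1$ of MDPs satisfying Assumption 1, with $X=2$, $A=3$, $H=O(\log N)$ and $2N$ states. The constant abstraction is exact throughout $\mathcal M_0$. For every $T$, an algorithm with regret at most $N/16$ throughout $\mathcal M_0$ has regret at least $T/4$ somewhere in $\mathcal M_1$.*

Take the constant and identity abstractions as candidates, and suppose an algorithm guaranteed $\mathrm{Reg}(T)\lesssim N_h^\alpha\sqrt T$ for each exact candidate. Choose $N$ to exceed $\sqrt T$ by a large enough polylogarithmic factor. The theorem then gives $T\lesssim N^\alpha\sqrt T$, which forces $\alpha\ge1$.

In $\mathcal M_0$, the abstraction $h(x,z)=x$ satisfies Assumption 2 and represents $Q^*$ exactly. So the same example shows that $\mathrm{Appr}$ cannot be replaced in Theorem 2 by a $Q^*$-irrelevance error. This differs from the batch setting, where the test of Jiang et al. (2015) is built on $Q^*$-irrelevance.

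**Theorem 4** (Features that depend on the controllable state). *For all large $N$ there are two families $\mathcal M_0,\mathcal M_1$ with $X=A=H=2$ and $O(N)$ states, in which the law of $z_2$ depends on $x_2$. In both, the uniformly random policy visits each state-action pair with at least a quarter of the probability of any other policy. The abstraction $h(x,z)=x$ is exact throughout $\mathcal M_0$. For every $T\ge N$, an algorithm with regret at most $N^{2/3}/2560$ throughout $\mathcal M_0$ has regret at least $T/64$ somewhere in $\mathcal M_1$.*

Taking $N$ slightly above $T^{3/4}$ forces $\alpha\ge2/3$. Good coverage is therefore no substitute for exogeneity. The audit relies on seeing the features in every episode, including those in which the agent does not explore.

## 5. Related Work

Table 1 summarizes the comparison.

*Table 1.* Dependence of regret on $T$ and on the size (or dimension) $N$ of an exact candidate. Other factors are omitted.

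| Method | Setting | Regret | Main condition |
|---|---|---|---|
| Known abstraction (Dong et al., 2019) | Episodic MDP | $\sqrt{NT}$ | No selection |
| Ortner et al. (2014) | MDP without resets | Depends on $\sum_hN_h$ | Bounded diameter |
| Corralling, regret balancing | General | $N\sqrt T$ | Few base learners |
| Foster et al. (2019) | Linear contextual bandit | $N^{1/3}T^{2/3}$ | Nested; eigenvalue bound |
| Krishnamurthy et al. (2024) | Contextual bandit | $\sqrt{NT}$ | Gradual growth; diminishing returns |
| Theorem 2 | Episodic MDP | $\sqrt{NT}$ | Assumptions 1 and 2 |

### 5.1. Abstraction Selection

Hallak et al. (2013) and Jiang et al. (2015) select among nested abstractions by testing on a fixed dataset. Lee et al. (2022) give batch oracle inequalities for nested function classes. In these works the tests incur no exploration cost.

Online selection was studied by Maillard et al. (2011) and Ortner et al. (2014). Their results need neither resets nor exogeneity, but depend polynomially on the number of candidates. Modi et al. (2020) show that such dependence is unavoidable in general MDPs. Ghosh & Chowdhury (2022) approach the oracle's regret when the misspecified classes are separated from the truth. The difficult cases for Theorem 2 are those without such separation.

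### 5.2. Model Selection in Contextual Bandits

The closest ideas come from this literature. Foster et al. (2019) use a test whose cost grows as the square root of the dimension, which avoids over-exploring for the larger class. Krishnamurthy et al. (2024) let a misspecification test choose the exploration parameter. We use both ideas, and our benchmark check is in the spirit of regret balancing (Pacchiano et al., 2020). In a bandit, the probability of trying each action is known. Our contribution concerns $H>1$, where visit probabilities depend on the unknown dynamics.

### 5.3. Exogenous Structure and Technical Tools

Chitnis & Lozano-Pérez (2019) study which exogenous variables to keep in a planning model. Efroni et al. (2022) remove exogenous variables that affect neither rewards nor controlled dynamics. Evaluating decisions along observed exogenous paths is the basis of hindsight learning (Sinclair et al., 2023).

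Section 3 follows the estimation-to-decisions approach of Foster et al. (2021). Its bonus is the gradient of a smoothed logarithmic barrier on occupancies (compare Neu, 2015; Levy et al., 2023). The statistic $\Psi$ belongs to the family of reweighted collision tests (Diakonikolas & Kane, 2016), whose tolerant versions are studied by Canonne et al. (2022). Theorem 4 adapts the heavy-and-light construction from lower bounds for closeness testing (Batu et al., 2000; Diakonikolas & Kane, 2016).

## 6. Conclusion

When candidate abstractions differ only in their treatment of exogenous features, an online agent can compete with the best of them at the rate $\sqrt{NT}$. This holds even if all candidates are approximate and none refines another. One omitted controllable bit restores the linear dependence on $N$.

Several limitations remain. The algorithm keeps weights on exponentially many policies, and its polynomial factor in $X$, $A$ and $H$ has not been optimized. The bound is linear in $L_h$. We also do not know whether the Hellinger term in Definition 1 can be removed.

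## A. Proof of Theorem 1

We use three standard facts. The first two are in Cesa-Bianchi & Lugosi (2006), and the third is in Birgé & Massart (1998).

* **(F1)** For any $n$ payoff vectors with entries in $[0,1]$, exponential weights with rate $\alpha$ has regret at most $\alpha^{-1}\log(1/w_0)+\alpha n/8$ against an expert of prior weight $w_0$.
* **(F2)** On at most $n$ symbols from an alphabet of size $K$, the add-one rule has log-loss regret at most $K\log(n+1)$ against any fixed distribution. A Bayes mixture has regret at most $\log(1/w_0)$ against a component of prior weight $w_0$.
* **(F3)** If $p/q\le K$ everywhere, then $\mathrm{KL}(p\|q)\le(2+\log K)\,\mathrm{Hel}^2(p,q)$.

Write $\epsilon=\mathrm{Appr}(h)$. The reward bits have means in $[\frac14,\frac34]$, and these means differ by at most $\epsilon/2$ within a cell. Their squared Hellinger distance is therefore at most $\epsilon^2/2$. Hence, for $j=(t,x,a)$ and $h(x,z)=h(x,z')$,

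$$\mathrm{Hel}^2\big(f_j(\cdot\mid z),f_j(\cdot\mid z')\big)\le2\epsilon^2,\qquad|f_j(o\mid z)-f_j(o\mid z')|\le2\epsilon.\tag{4}$$

*Proof of Lemma 1.* Choose a representative state in each cell. On each cell, let $g_j$ be the mixture of the representative's outcome law, with weight $1-1/n$, and the uniform law, with weight $1/n$. By Equation (4), $\mathrm{Hel}^2(f_j,g_j)\le4\epsilon^2+4/n$. Since $f_j/g_j\le2Xn$, (F3) gives $\mathrm{KL}(f_j\|g_j)\lesssim\epsilon^2+1/n$.

Now $\mathbb E[n\kappa]$ is the expected sum of $\log(f/m_k)$ over all outcomes observed during Learn. Split each term as $\log(f/g)+\log(g/m_k)$. The first parts have total expectation $\lesssim n\epsilon^2+1$. By (F2), the second parts sum to at most $I\big(L_h+2XN_h\log(n+1)\big)$. This proves the first claim.

For the second, let $\Gamma\in[0,H]$ be the sum of $\mathrm{TV}^2(f_j,m_j)$ over the triples visited in a replay episode. Let $P$ and $Q$ be the true and predicted laws of the episode. The pointwise inequality $q\le2p+2(\sqrt p-\sqrt q)^2$ and Pinsker's inequality give

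$$\eta\,\mathrm{Err}(0)\le\mathbb E_Q\Gamma\le2\,\mathbb E_P\Gamma+2H\,\mathrm{Hel}^2(P,Q)\le\kappa+2H\kappa.\qquad\square$$

*Proof of Lemma 2.* Build an abstract MDP from the representatives of the cells. Its optimal Q-function, lifted to the true MDP, has Bellman residual at most $\epsilon+(H-1)\epsilon/2\le H\epsilon$ at every step. Telescope the residual along an optimal policy and along the greedy policy $\pi_h\in\Pi_h$. This gives $V^*-V(\pi_h)\le2H^2\epsilon$.

Fix $k$ and $\zeta$, and put

$$\beta_j=\frac{\eta}{d_j+\eta},\qquad e_j=(\mathrm{TV}(f_j,m_j)-b)_+,\qquad E_j=\mathbf 1\{d_j>\eta\}\min\{1,d_je_j^2/\eta\}.$$

We claim that $e_j\le2\beta_j+E_j$. If $d_j\le\eta$, then $2\beta_j\ge1\ge e_j$. If $d_j>\eta$, then either $e_j\le\eta/d_j\le2\beta_j$, or $e_j>\eta/d_j$ and so $e_j\le E_j$.

For any $\pi$, couple its trajectories under $f$ and $m_k$ until their outcomes first differ. This yields

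$$|V_f(\pi\mid\zeta)-V_{m_k}(\pi\mid\zeta)|\le H\sum_jd^\pi_{m_k}(j\mid\zeta)\,\mathrm{TV}(f_j,m_j)\le2H\sum_jd^\pi_{m_k}(j\mid\zeta)\beta_j+H\sum_jE_j+H^2b.$$

Apply this to $\pi_h$ and to $p_k$, and use $\sum_jd_j\beta_j\le I\eta$:

$$V_f(\pi_h\mid\zeta)-V_f(p_k\mid\zeta)\le F_k(\pi_h\mid\zeta)-F_k(p_k\mid\zeta)+4HI\eta+2H^2b+2H\sum_jE_j.$$

Averaging over $k$ and $\zeta$ gives the stated inequality with $W=2H^2\epsilon+\Phi_+$, where

$$\Phi=\frac1n\sum_k\mathbb E_\zeta\big[F_k(\pi_h\mid\zeta)-F_k(p_k\mid\zeta)\big].$$

Replace each $\mathbb E_\zeta$ by evaluation at $\zeta_k$. By (F1) at both levels and $\log|\Pi_h|=HN_h\log A$, the resulting average is $\lesssim(L_h+\sqrt{N_h})/\sqrt n$. It differs from $\Phi$ by an average of $n$ martingale differences bounded by $6H^2$, whose expected absolute value is at most $6H^2/\sqrt n$. Hence $\mathbb EW\lesssim\rho_h(n)$. $\square$

## B. Proofs of the Lemmas for Theorem 2

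*Proof of Lemma 3.* The definitions give $\lambda\le1\le\tau$, $N\le\tau^2$, $1/\lambda\le\tau$ and $\lambda N\le\tau$. Put

$$\Delta_g=\ell(y_g-q_g),\qquad D_g=\ell w+\lambda+C_g,\qquad\mu=\sum_g\Delta_g^2/D_g.$$

Condition on the third batch. The vectors $U$ and $U'$ are independent with mean $\Delta$, so $\Psi$ has mean $\mu$. The sets $G_g$ are disjoint and $(Y-q)^2\le Y+q$. The covariance $\Sigma$ of $U$ therefore satisfies $\Sigma\preceq\mathrm{diag}(\sigma_g)$, where

$$\sigma_g=\ell(y_g+q_g)\le2D_g+|\Delta_g|.$$

With $\Lambda=\mathrm{diag}(1/D_g)$, the conditional variance is

$$\begin{aligned}
\mathrm{Var}(\Psi)&=\mathrm{tr}(\Lambda\Sigma\Lambda\Sigma)+2\Delta^\top\Lambda\Sigma\Lambda\Delta\le\sum_g\frac{\sigma_g^2+2\sigma_g\Delta_g^2}{D_g^2}\\
&\le8N+\frac{2\mu}\lambda+4\mu+\frac{2\mu^{3/2}}{\sqrt\lambda}\le16\,\tau^{1/2}\max\{\mu,\tau\}^{3/2}.
\end{aligned}\tag{5}$$

The second line uses $D_g\ge\lambda$ and $\sum_g(\Delta_g^2/D_g)^{3/2}\le\mu^{3/2}$.

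(a) Since $C_g$ is binomial, $\mathbb E[\ell y_g/(1+C_g)]\le1$. Also $D_g\ge\lambda(1+C_g)$ and $D_g\ge\ell q_g$. Hence $\mathbb E[\sigma_g/D_g]\le2/\lambda$. Combining this with $\Delta_g^2\le2\ell(\sqrt{y_g}-\sqrt{q_g})^2\sigma_g$ gives

$$\mathbb E\mu\le4\ell\eta^2/\lambda\le4\tau.$$

So $\mu\le32\tau$ with probability at least $7/8$. On that event, Equation (5) and Chebyshev's inequality bound the rejection probability by $16\cdot32^{3/2}/168^2<1/8$.

(b) The hypothesis implies $Nw>\tau/\ell\ge N\lambda/\ell$, so $\lambda<\ell w$. Thus $\mathbb ED_g\le3\ell w+|\Delta_g|$, and

$$\chi_g:=\frac{\Delta_g^2}{\mathbb ED_g}\ge\frac\ell4\min\Big\{w,\frac{(y_g-q_g)^2}w\Big\}.$$

It follows that $\chi:=\sum_g\chi_g\ge2^{21}\tau$. By the Cauchy–Schwarz inequality,

$$\chi^2\le\mu\sum_g\chi_g\,D_g/\mathbb ED_g.$$

The last sum has mean $\chi$, so it is at most $8\chi$ with probability at least $7/8$. On that event $\mu\ge2^{18}\tau$, and Equation (5) gives $\mathrm{Var}(\Psi)\le\mu^2/32$. Chebyshev's inequality then gives $\Psi>\mu/2>200\tau$ with probability at least $7/8$. $\square$

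*Proof of Lemma 4.*

**The good event.** Fix $(h,j,o,\delta,i,c)$. Because of $\xi$, the set $\Omega_c$ has initial segments of every probability up to $\Pr(\Omega_c)$. Chernoff's bound gives two statements about the first $n$ replay contexts:

* An initial segment of probability $2i/n$, if there is one, contains at least $i$ of them, except with probability $e^{-i/4}$.
* An initial segment of probability $\min\{\Pr(\Omega_c),i/(2n)\}$ contains fewer than $i$ of them, except with probability $e^{-i/6}$.

Outside these exceptions,

$$G_{c,i}\neq\emptyset\ \Rightarrow\ \frac i{2n}\le\Pr(G_{c,i})\le\frac{2i}n,\qquad\qquad G_{c,i}=\emptyset\ \Rightarrow\ \Pr(\Omega_c)\le\frac{2i}n.\tag{6}$$

Since $q\le\delta$ on $\Omega_c$, Equation (6) supplies the condition $q_g\le w$ of Lemma 3. The last $n$ episodes are independent of the sets $G_{c,i}$. So whenever part (a) or (b) of Lemma 3 applies, Hoeffding's inequality shows that the majority is wrong with probability at most $e^{-\nu_h/8}$.

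For each $h$ there are $O(X^2AHn^3)$ exceptional events. Each has probability at most $e^{-\nu_h/8}\le e^{-L_h}(nXAH)^{-4}$. Their total probability over all $h$ is $O(1/n)$. Assume that none occurs.

**Part (a).** In every test, $y_g$ and $q_g$ are the probabilities of the disjoint events $\{\omega\in G_g,\,Y=1\}$ under the true and predicted laws of a replay episode. By data processing, $\sum_g(\sqrt{y_g}-\sqrt{q_g})^2\le\kappa\le\eta^2$. Every majority therefore accepts.

**Part (b).** Fix an audited $h$, together with $j$, $o$ and $\delta$. Let $\underline f_c$ be the infimum of $f_j(o\mid z)$ over those $z$ with $h(x,z)=c$. For contexts with $h(x,z_t)=c$, define

$$\phi_o(\omega)=(\underline f_c-m_j(o))_+ .$$

This function is nonincreasing in the order on $\Omega_c$. For nonempty $G=G_{c,i}$, let $\phi_{c,i}$ be its value at the endpoint of $G$.

Write $(y,q)$ for the true and predicted masses of $G$ in the visit test, and $(y',q')$ for those in the outcome test. Then $y'=\mathbb E[\mathbf 1_Gd_j^*f_j(o)]\ge\underline f_c\,y$, whatever the function $d_j^*$ is. If $\phi_{c,i}>0$, it follows that

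$$q\,\phi_{c,i}\le\mathbb E\big[\mathbf 1_Gd_j(\underline f_c-m_j(o))\big]=\underline f_c\,q-q'\le|y-q|+|y'-q'|.$$

Equation (6) and $d_j>\delta/2$ give $q\ge w/8$. Together with $\phi_{c,i}\le1$, this yields

$$w\phi_{c,i}^2\le256\Big(\min\Big\{w,\frac{(y-q)^2}w\Big\}+\min\Big\{w,\frac{(y'-q')^2}w\Big\}\Big).$$

Both majorities accepted, so the hypothesis of Lemma 3(b) fails for both tests. Summing over the cells with $G_{c,i}\ne\emptyset$ gives, for each $i$,

$$\sum_c\frac{2\delta i}n\,\phi_{c,i}^2\le2^{32}\,\frac\tau\ell.\tag{7}$$

To bound the right side, note that $1/\ell\le6\nu_h/n$ and $\eta\ge n^{-1/2}$. Hence $B/(\ell\eta)\le\eta+6\nu_h/\sqrt n$ and $B/\ell\le7\nu_h\eta^2$. Therefore

$$\frac\tau{\ell\eta}\le\frac B{\ell\eta}+\frac1\eta\sqrt{\frac B\ell}\sqrt{\frac{N_h}\ell}\le\eta+13\,\nu_h\sqrt{N_h/n}.\tag{8}$$

Now cut $\Omega_c$ at the endpoints of its nonempty segments $G_{c,i}$. By Equation (6), the first piece has probability at most $2\nu_h/n$. This includes the case in which there is no cut.

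The piece that follows the endpoint of $G_{c,i}$ has probability at most $4i/n$. This is Equation (6) at rank $2i$, and it is trivial if $2i>n$. On that piece $d_j\phi_o^2\le\delta\phi_{c,i}^2$. Thus

$$\mathbb E\big[\mathbf 1_{\Omega_c}\min\{1,d_j\phi_o^2/\eta\}\big]\le\frac{2\nu_h}n+\sum_{i:\,G_{c,i}\neq\emptyset}\frac{4\delta i}{n\eta}\,\phi_{c,i}^2.$$

Sum over the cells and the $O(\log n)$ levels. There are $O(\log n)$ ranks and $N_h\le n$, so Equations (7) and (8) give

$$\mathbb E\big[\mathbf 1\{d_j>\eta\}\min\{1,d_j\phi_o^2/\eta\}\big]\lesssim\eta+\mathrm{Estm}(h,n).\tag{9}$$

Finally, Equation (4) gives

$$\mathrm{TV}(f_j,m_j)=\sum_o(f_j(o)-m_j(o))_+\le\sum_o\phi_o+4X\epsilon.$$

Hence $(\mathrm{TV}(f_j,m_j)-4X\epsilon)_+^2\le2X\sum_o\phi_o^2$. Summing Equation (9) over $j$ and $o$ proves (b). $\square$

*Proof of Lemma 5.* Part (a) follows from the stopping rule, because one episode adds at most $H$ to the running sum. For the other parts, couple the trial with a run that always completes its $3n$ episodes and its audit.

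(b) We may assume $\rho\le\eta$. By Lemmas 1 and 4(a), the audit rejects with probability at most

$$\Pr(\kappa>\eta^2)+O(1/n)\lesssim\rho/\eta.$$

Next consider early stopping. In the completed run, the conditional expected regrets of the episodes are nonnegative and sum to $3n\,\mathrm{Gap}$. The running sum therefore never exceeds

$$3n(v-V^*)_++3n\,\mathrm{Gap}+Z,$$

where $Z$ is the largest absolute partial sum of the centered returns. Doob's inequality gives $\mathbb EZ\le2H\sqrt{3n}$.

By Lemmas 1 and 2, $\mathrm{Gap}\le4HI\eta+W+6H^2\kappa/\eta$. Early stopping thus requires

$$3(v-V^*)_++3W+18H^2\kappa/\eta+Z/n>\eta.$$

The left side is nonnegative. Its expectation is $\lesssim(v-V^*)_++\rho$, because $\rho^2/\eta\le\rho$. Markov's inequality completes part (b).

(c) Given the run of Learn, $v'$ is an average of $n$ independent returns with mean $V^*-\mathrm{Gap}$. So $\mathbb E|v'-(V^*-\mathrm{Gap})|\le H/\sqrt n$. Since $\mathrm{Gap}\ge0$, this proves the second bound.

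For the first bound, it remains to show that $\mathbb E[\mathrm{Gap}\cdot\mathbf 1_{\text{success}}]\lesssim\eta+\rho$. If $h$ is not audited, then $1\lesssim\rho$, and $\mathrm{Gap}\le H$ suffices. Otherwise, apply Lemma 2 with $b=4X\epsilon$ together with Lemma 4(b). The exceptional event of Lemma 4 contributes $O(H/n)$. $\square$

## C. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Let $K=\lceil4\log2N\rceil$ and $H=2K$. The $z_t$ are independent and uniform on $\{1,\dots,N\}$. Initially $x=1$, and $x=0$ is absorbing. An instance is specified by keys $\theta_t(z)\in\{0,1\}$ for $t\le K$.

During the first $K$ steps, the action *cash* pays $1/2$ and sets $x=0$. Actions $0$ and $1$ pay nothing, and they preserve $x=1$ exactly when $a_t=\theta_t(z_t)$. During the last $K$ steps $x$ is frozen, and each step pays $0$ in $\mathcal M_0$ and $x$ in $\mathcal M_1$. In $\mathcal M_0$ the reward depends only on the step and the action, so the constant abstraction is exact.

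Draw the keys uniformly, and run the algorithm in $\mathcal M_0$. Call an episode an *attempt* if its first action is not *cash*. Other episodes reveal nothing about the keys. Each attempt has regret at least $1/2$, so by Markov's inequality there are more than $N/2$ attempts with probability at most $1/4$.

During the first $\lfloor N/2\rfloor$ attempts, at most $N/2$ entries of each $\theta_t$ have been probed. At each step, $z_t$ therefore points to an unprobed entry with conditional probability at least $1/2$. In that case $x=1$ survives with probability at most $1/2$. So each of these attempts keeps $x=1$ for $K$ steps with probability at most $(3/4)^K\le1/(2N)$.

It follows that, with probability at least $1/2$, no episode reaches step $K+1$ with $x=1$. The two families behave identically until that happens, so this event has the same probability in $\mathcal M_1$. There $V^*=K$, no return exceeds $K$, and on this event every return is at most $K/2$. The regret averaged over the keys is at least $TK/4\ge T/4$. $\square$

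*Proof of Theorem 4.* The initial state is fixed. The action *stop* pays $9/16$ and leads to a fixed state with $x=0$ and no reward. The action *enter* pays nothing and leads to $(1,z)$, where $z$ is drawn from an unknown distribution on $\{1,\dots,N\}$. There a binary label with mean $\theta_z$ is drawn, and the reward is $1$ if the agent's second action equals the label and $0$ otherwise. In $\mathcal M_0$ every $\theta_z$ equals $1/2$, and in $\mathcal M_1$ the $\theta_z$ are arbitrary. The claims about coverage and exactness are immediate.

Let $n_0=N^{2/3}/10$ and $\gamma=n_0/N$. We put a prior on each family. Each $z$ is independently *heavy*, with probability $\gamma$ and weight $1/n_0$, or else *light*, with weight $1/N$. The distribution of $z$ is proportional to the weights, whose sum we call $w$. In $\mathcal M_1$, heavy values have $\theta_z=1/2$, and light values have independent uniform $\theta_z\in\{0,1\}$.

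Draw in advance the list of (value, label) pairs that successive entries will produce. Consider its prefix of length $\mathrm{Poisson}(n_0w)$. Under either prior, the label sequences of different values $z$ in this prefix are independent, and they are interleaved uniformly at random. The length of a sequence is $\mathrm{Poisson}(1)$ for a heavy value and $\mathrm{Poisson}(\gamma)$ for a light one.

For a single $z$, the two priors agree on sequences of length at most one. Under $\mathcal M_0$, each sequence of length $k\ge2$ has probability at least $\gamma2^{-k}/(e\,k!)$. The squared differences in probability between the priors, summed over sequences of that length, are at most $\frac12(\gamma^k/k!)^2$. The $\chi^2$ divergence for one value is thus at most

$$\frac e{2\gamma}\sum_{k\ge2}\frac{(2\gamma^2)^k}{k!}\le6\gamma^3.$$

The KL divergence between the laws of the prefix is at most $6N\gamma^3=0.006$. By Pinsker's inequality, their total variation distance is less than $1/8$.

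Let $E$ be the event that the prefix has at least $n_0/2$ items and the algorithm enters fewer than $n_0/2$ times. This event is determined by the prefix and the algorithm's own randomness. With probability $1-o(1)$ as $N\to\infty$, there are at most $2n_0$ heavy values and the prefix has at least $n_0/2$ items.

In $\mathcal M_0$ each entry has regret $1/16$, and the total regret is at most $n_0/256$. By Markov's inequality, $E$ has probability at least $7/8-o(1)$. Under the prior on $\mathcal M_1$, for large $N$, it follows that with probability at least $1/2$ the event $E$ holds and there are at most $2n_0$ heavy values.

In that case the light values carry at least a quarter of the probability, so $V^*\ge5/8$. Each of the at least $T/2$ stops then has regret at least $1/16$. The regret averaged over the prior is at least $T/64$. $\square$
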